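# The Square-Root Barrier for Branch-and-Cut with Conic Split Cuts on Ellipsoids

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how strong a bound branch-and-cut can prove for the problem of minimizing $\|Bx-t\|$ over $x\in\mathbb Z^n$. Our model allows branching on arbitrary splits, linear split cuts, and conic cuts obtained by aggregating quadratic inequalities with split inequalities. It contains the closed-form split cuts for cross-sections of the second-order cone, iterated to any rank. For every instance there exist $4n+4$ conic split cuts that certify the optimal value within a factor $64\sqrt n$. For proofs of polynomial size, we show that this factor is best possible in the worst case, up to polylogarithmic terms. On suitable rational instances of polynomial encoding length, certifying a factor $\gamma$ in the original variables requires size $\frac16\exp(cn/\gamma^2)$, where $c>0$ is an absolute constant. This holds even with an oracle for integer linear programming, and with that oracle the exponent has the right order for $3\le\gamma\le\sqrt{n/\ln n}$. Without the oracle, size $\exp(c(\sqrt n/\gamma)^{1/6})$ is required in every convex extended formulation with continuous additional variables, whatever its size. The lower bounds are unconditional and depend only on the dimension and lattice width of the underlying ellipsoid.

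**Keywords:** Mixed-integer conic programming, disjunctive cuts, branch-and-cut, extended formulations, closest vector problem

## 1 Introduction

We consider the second-order conic integer program
$$\delta:=\min\{\|Bx-t\|:\ x\in\mathbb Z^n\}\tag{1}$$
where $B$ is a nonsingular matrix and $\delta>0$. For $\gamma>1$, certifying the optimal value within a factor $\gamma$ means proving that the ellipsoid
$$E(\gamma):=\{x\in\mathbb R^n:\ \|Bx-t\|\le\delta/\gamma\}$$
contains no integer point. We call such a proof a *refutation* of $E(\gamma)$.

Problem (1) is a natural test for nonlinear disjunctive cuts, because on an ellipsoid the strongest cut from a split disjunction is known explicitly. Formulas were given by Dadush et al. [10] for ellipsoids and by Andersen and Jensen [2], Belotti et al. [6], and Modaresi et al. [20] for related conic sets. Yıldız and Cornuéjols [24] treated two-term disjunctions on cross-sections of the second-order cone, and Burer and Kılınç-Karzan [8] obtained such cuts by aggregating quadratic inequalities. Each of these split cuts is again a conic quadratic inequality, so it can serve as the input for further cuts. It can also be combined with linear cuts, branching, and extended formulations [3, 19]. The formulas describe a single step of this process. Our goal is to determine what the whole process can achieve.

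Superpolynomial lower bounds are known for linear proofs. Dash [12] obtained one for split cuts. Dadush and Tiwari [11] obtained one for general branching on polytopes with exponentially many facets, and Gläser and Pfetsch [13] did so for compact integer programs. In contrast, Bhardwaj and Narayanan [7] recently proved that the split rank of a rational pure-integer polyhedron is polynomial in its input length. For nonlinear problems, Hijazi et al. [16] exhibited a ball on which outer approximation needs exponentially many linear inequalities. That ball becomes easy once conic cuts or an extended formulation are allowed. The quadratic split inequalities behind conic cuts were studied by Burer and Letchford [9] and Park and Boyd [21], and Wei et al. [22] determined the dimensions in which they describe the integer quadratic moment hull. We are not aware of an earlier superpolynomial lower bound for branch-and-cut with general splits and iterated conic cuts.

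We show that the factor attainable with polynomial size is $\sqrt n$, up to polylogarithmic terms, for the proof system of Definition 1 below. On the positive side, $E(64\sqrt n)$ can always be refuted with $4n+4$ conic split cuts and no branching (Theorem 1). This is an existence result, and we do not claim that the splits can be found efficiently. Our main results are the lower bounds. If an ellipsoid of lattice width $w$ has a refutation of size $N$, then
$$w\le 300\sqrt{n\ln(6N)}.$$
This remains true if the proof may use any linear inequality valid for the integer points of its current polyhedron (Theorem 2). Without that extra rule, we can also allow the proof to work in an arbitrary convex extended formulation with continuous additional variables, and then
$$w=O(\sqrt n\,\ln^6N)$$
(Theorem 3). Neither bound restricts the coefficients or the rank of the cuts. The second is also independent of the number of variables and constraints in the formulation. Since ellipsoids without integer points can have lattice width $\Omega(n)$, a constant factor requires size $2^{\Omega(n)}$ in the first setting and $2^{\Omega(n^{1/12})}$ in the second.

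Several ideas come from elsewhere. Theorem 1 turns the Gaussian witness of Aharonov and Regev [1] for the closest vector problem into cuts. Our Gaussian estimates build on Banaszczyk [4] and on the smoothing method of Micciancio and Regev [18]. Passing to a subspace on which a dense set is well spread follows Göös et al. [14]. Discarding a constant fraction of a disjoint family in each round, as we do in Section 5, is modeled on the clique versus stable set protocol of Yannakakis [23].

Section 2 defines the proof system and converts a refutation into a partition of space into convex sets. Section 3 proves the upper bound, and Sections 4 and 5 prove the lower bounds. Section 6 applies them to two examples.

From now on we take $Bx$ as the variable. Then $\mathbb Z^n$ becomes a lattice $\Lambda$, and an ellipsoid becomes a ball $E=\{x:\|x-t\|\le R\}$ with $R>0$. The dual lattice is $L:=\{\ell:\ell^\top x\in\mathbb Z\ \forall x\in\Lambda\}$, and $\lambda_1(L)$ is the length of its shortest nonzero vector. The lattice width of $E$ is $w(E)=2R\lambda_1(L)$. We write $\mathbb L^m$ for the second-order cone, $\tilde u$ for $u$ without its last entry, and $\rho_s(A):=\sum_{x\in A}e^{-\pi\|x\|^2/s^2}$. The letters $c$ and $C$ denote positive absolute constants. We use the following known facts.

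**Lemma 1** (Poisson summation; [4, Lemmas 1.3 and 1.5, Theorem 2.2]). *Let $\Lambda\subseteq\mathbb R^n$ be a full-rank lattice with dual $L$, let $a\in\mathbb R^n$, and let $s>0$.*

*i) For every positive definite matrix $\Sigma$,*
$$\sum_{x\in\Lambda}e^{-\pi(x-a)^\top\Sigma^{-1}(x-a)}=\frac{\sqrt{\det\Sigma}}{\det\Lambda}\sum_{\ell\in L}e^{-\pi\ell^\top\Sigma\ell}\cos(2\pi\ell^\top a).$$

*ii) $\sum_{\ell\in L}\ell\ell^\top e^{-\pi\|\ell\|^2/s^2}\preceq\frac{s^2}{2\pi}\rho_s(L)I$.*

*iii) $\rho_s(\{x\in\Lambda-a:\|x\|>s\sqrt n\})\le 2(0.18)^n\rho_s(\Lambda)\le0.36\,\rho_s(\Lambda)$.*

*iv) Every point of $\mathbb R^n$ is within distance $n/(2\lambda_1(L))$ of $\Lambda$.*

## 2 Conic Branch-and-Cut and Convex Partitions

Let $z=(x,y)\in\mathbb R^n\times\mathbb R^d$, where $x$ is constrained to $\Lambda$ and $y$ is continuous. For $\ell\in L\setminus\{0\}$ and $\ell_0\in\mathbb Z$, define a *split* and its quadratic by
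$$S:=\{z:\ \ell_0<\ell^\top x<\ell_0+1\},\qquad \sigma_S(z):=(\ell^\top x-\ell_0)(\ell^\top x-\ell_0-1).$$
The function $\sigma_S$ is negative exactly on $S$.

Fix a convex set $Q\subseteq\mathbb R^{n+d}$. Given a polyhedron $P$, we call a polynomial $q$ *admissible for $P$* if it is a finite sum
$$q=g+\sum_j\lambda_j\sigma_{S_j},\tag{2}$$
where the $S_j$ are splits, $\lambda_j\ge0$, and $g$ is a polynomial of degree at most two that is nonnegative on $Q\cap P$.

**Definition 1.** A *refutation* of $Q$ is a finite rooted tree in which each node $v$ has a polyhedron $P_v$ and a convex relaxation $C_v$. At the root, $P_v=\mathbb R^{n+d}$ and $C_v=Q$. At each leaf, $C_v=\emptyset$. Every other node applies one of the following rules.

a) *Branching.* Choose a split. The two children are obtained by intersecting both $P_v$ and $C_v$ with $\{\ell^\top x\le\ell_0\}$ and with $\{\ell^\top x\ge\ell_0+1\}$, respectively.

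b) *Linear cut.* Choose a split $S$ and an affine inequality valid for $C_v\setminus S$. The child is obtained by adding this inequality to both $P_v$ and $C_v$.

c) *Conic cut.* Choose $q$ admissible for $P_v$ and a convex set $K\supseteq\{z\in Q\cap P_v:q(z)\ge0\}$. The child has polyhedron $P_v$ and relaxation $C_v\cap K$.

The *size* of a refutation is its number of nodes. A refutation *with oracle* may also use a fourth rule.

d) *Oracle cut.* Add to both $P_v$ and $C_v$ any affine inequality valid for $P_v\cap(\Lambda\times\mathbb R^d)$.

Admissible polynomials form a convex cone, and they stay admissible at all descendants of a node. Hence quadratic cuts can be aggregated with each other, with squares, and with products of two linear inequalities of $P_v$. Earlier conic cuts are reused through their admissible polynomials and through rule b). The model does not include a rule that adds an arbitrary nonlinear consequence of $C_v$.

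**Remark 1.** The closed-form split cuts of [24] can be iterated at a cost of two nodes each. Suppose $C_v$ satisfies $u(z)\in\mathbb L^m$, where $u$ is affine and $q:=u_m^2-\|\tilde u\|^2$ is admissible. This holds in particular for any conic constraint of $Q$. In [24], a split on a cross-section is written in the homogeneous form
$$c_1^\top u=\alpha_1(\ell_0-\ell^\top x),\qquad c_2^\top u=\alpha_2(\ell^\top x-\ell_0-1),\qquad \alpha_1,\alpha_2>0.$$
These identities need only hold on $P_v$. Under the assumptions of [24, Corollary 3], the cut is $u':=\mathcal Nu-2(c_1^\top u)r\in\mathbb L^m$, where $r=(\tilde c_1-\tilde c_2;\,c_{2,m}-c_{1,m})$ and $\mathcal N=\|\tilde r\|^2-r_m^2>0$. Expanding, we get on $P_v$
$$(u'_m)^2-\|\tilde u'\|^2=\mathcal N^2q-4\mathcal N(c_1^\top u)(c_2^\top u)=\mathcal N^2q+4\mathcal N\alpha_1\alpha_2\,\sigma_S.$$
So the new quadratic is admissible. We add $u'_m\ge0$ by rule b) and then $u'\in\mathbb L^m$ by rule c).

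Our lower bounds use the following substitute for an integer point. A bounded random vector $Y$ in $\mathbb R^{n+d}$ is *balanced* if $\mathbb E\,\sigma_S(Y)\ge0$ for every split $S$. Let $X$ be the $x$-part of $Y$. Because $\sigma_S=(\ell^\top x-\ell_0-\frac12)^2-\frac14$, the vector $Y$ is balanced whenever
$$\text{for every }\ell\in L,\quad \ell^\top X\text{ is a constant integer}\quad\text{or}\quad\operatorname{Var}(\ell^\top X)\ge\tfrac14.\tag{3}$$
A set *carries* $Y$ if it contains all values of $Y$. We call a set $D$ *negligible* if $D\cap Q$ carries no balanced random vector.

**Lemma 2.** *Suppose $Q$ has a refutation of size $N$.*

*i) The space $\mathbb R^{n+d}$ can be partitioned into at most $3N^2$ negligible convex Borel sets.*

*ii) For a refutation with oracle, there is a partition into at most $3N^2$ convex Borel sets, each negligible or disjoint from $\Lambda\times\mathbb R^d$.*

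*iii) If only rules a) and b) are used, the sets in i) can be chosen so that each lies in a split or is disjoint from $Q$.*

*Proof.* Every subset of a split is negligible. If node $v$ adds a conic cut $K$, then $P_v\setminus K$ is negligible as well. Indeed, a balanced $Y$ carried by $Q\cap P_v$ satisfies $\mathbb E\,q(Y)\ge0$ by (2), so some value of $Y$ lies in $K$.

We also need a separation fact. For disjoint convex sets $K$ and $K'$, there is a convex Borel set $H$ with convex complement such that $K\subseteq H$ and $K'\cap H=\emptyset$. This is trivial if one of the sets is empty. Otherwise, separate them weakly by a hyperplane. Take the open half-space on the side of $K$, together with a subset of the hyperplane obtained by induction on the dimension.

We claim that a convex Borel set $F\subseteq P_v$ with $F\cap C_v=\emptyset$ can be partitioned into at most $N$ negligible convex Borel sets. Let $K_1,\dots,K_m$ be the conic cuts added above $v$. Then $m<N$ and $F\cap Q\cap K_1\cap\dots\cap K_m=\emptyset$. If $m=0$, then $F$ is disjoint from $Q$. Otherwise, choose $H\supseteq K_m$ as above, disjoint from $F\cap Q\cap K_1\cap\dots\cap K_{m-1}$. The set $F\setminus H$ is convex and negligible. The set $F\cap H$ is disjoint from $Q\cap K_1\cap\dots\cap K_{m-1}$. Repeating the argument on $F\cap H$ yields $m+1$ sets and proves the claim.

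For each node $v$, consider the part of $P_v$ that belongs to the polyhedron of no child. These parts partition $\mathbb R^{n+d}$, and they have the following form.

- At a branching node, the part is $P_v\cap S$.
- At a linear cut, it consists of a convex subset of $S$ and two convex sets, one on each side of $S$, to which the claim applies.
- At a conic cut, it is empty.
- At an oracle cut, it is convex and disjoint from $\Lambda\times\mathbb R^d$.
- At a leaf, it is $P_v$, and the claim applies.

This gives at most $N(2N+1)\le3N^2$ sets. Statement iii) is the case where $m=0$ throughout. $\square$

**Remark 2.** Parts i) and ii), and therefore Theorems 2 and 3, remain valid if a node may be closed whenever $P_v$ is negligible. This covers pruning by infeasibility of the semidefinite relaxation strengthened with all split inequalities $\sigma_S\ge0$ and all quadratic inequalities valid for $Q\cap P_v$. The first two moments of a balanced vector carried by $Q\cap P_v$ would be feasible for that relaxation.

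## 3 Short Refutations with Conic Split Cuts

In this section $d=0$, and $\delta$ is the distance from $t$ to $\Lambda$. We use the following case of the theorem of Batson et al. [5]. For any finite family of vectors $v_j\in\mathbb R^m$, there are weights $\beta_j\ge0$, at most $4m$ of them nonzero, such that
$$\sum_jv_jv_j^\top\preceq\sum_j\beta_jv_jv_j^\top\preceq9\sum_jv_jv_j^\top.$$

**Theorem 1.** *Suppose $R\le\delta/(64\sqrt n)$, and let $q_0:=R^2-\|x-t\|^2$. There are splits $S_1,\dots,S_m$ with $m\le4n+4$ and multipliers $\lambda_i>0$ such that all the quadratics $q_i:=q_{i-1}+\lambda_i\sigma_{S_i}$ are strictly concave and $q_m$ is negative everywhere. Thus the sets $E_i:=\{q_i\ge0\}$ satisfy*
$$E_0=E,\qquad E_i\supseteq\operatorname{conv}(E_{i-1}\setminus S_i),\qquad E_m=\emptyset.$$

*Proof.* Let $s:=2\sqrt n/\delta$, and draw $\ell\in L$ with probability proportional to $e^{-\pi\|\ell\|^2/s^2}$. All points of $\Lambda-t$ have norm greater than $\sqrt n/s$. By Lemma 1 i) and iii),
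$$\mathbb E\cos(2\pi\ell^\top t)=\rho_{1/s}(\Lambda-t)/\rho_{1/s}(\Lambda)\le0.36.$$
The cosine exceeds $0.8$ unless the fractional part of $\ell^\top t$ lies in $[0.1,0.9]$. Hence the fractional part lies in this interval with probability greater than $1/6$.

Take finitely many such vectors $\ell_j$ whose probabilities $p_j$ sum to at least $1/6$. Apply [5] to the vectors $\sqrt{p_j}\,(\ell_j;1)\in\mathbb R^{n+1}$, put $\lambda_j:=\beta_jp_j/(8s^2)$, and discard the zero weights. Using Lemma 1 ii), we get
$$\sum_j\lambda_j\ell_j\ell_j^\top\preceq\frac9{16\pi}I\preceq\frac15I,\qquad\sum_j\lambda_j\ge\frac1{48s^2}=\frac{\delta^2}{192n}.\tag{4}$$

Let $S_j$ be the split with normal $\ell_j$ that contains $t$. The first relation in (4) shows that every $q_i$ is strictly concave. Let $f\in[0.1,0.9]$ be the fractional part of $\ell_j^\top t$, and let $h:=\ell_j^\top(x-t)$. Then
$$\sigma_{S_j}(x)=h^2+(2f-1)h-f(1-f)\le h^2+0.8|h|-0.09\le5h^2-0.05.$$
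Together with (4), this gives $q_m\le R^2-\delta^2/(3840n)<0$. $\square$

**Remark 3.** Taking traces in Lemma 1 ii) shows that some $\ell_j$ has norm at most $2n/\delta$. Hence $E$ lies in a single split when $R<\delta/(20n)$. This recovers the known factor $O(n)$ certified by one dual vector; see [4, 15].

## 4 Refutations in the Space of the Original Variables

In this section $d=0$ and $Q=E$, and we scale so that $\lambda_1(L)=1$. We show that when few convex sets cover $\Lambda$, one of them carries a balanced random vector close to $t$.

Let $s:=6\sqrt n$. Let $Z$ be the random point of $\Lambda$ with $\Pr(Z=x)$ proportional to $e^{-\pi\|x-t\|^2/s^2}$. The next lemma bounds the mass that $Z$ puts on an affine subspace.

**Lemma 3.** *We have $\Pr(\|Z-t\|\le6n)\ge1/2$. Furthermore, let $k\ge1$ be an integer and let $F$ be an affine subspace of codimension $j\le k$. Then for every $u\in\mathbb R^n$,*
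$$\mathbb E\left[\mathbf 1_F(Z)\,e^{2\pi u^\top(Z-t)/s}\right]\le2\,(k/n)^{j/2}e^{\pi\|u\|^2}.\tag{5}$$

*Proof.* Let $U$ be the $j$-dimensional linear subspace orthogonal to $F$. Let $\Sigma$ act as multiplication by $36k$ on $U$ and by $36n$ on $U^\perp$. We first show
$$\sum_{\ell\in L\setminus\{0\}}e^{-\pi\ell^\top\Sigma\ell}\le\frac1{20}.\tag{6}$$

Assign to $\ell\in L$ the least positive integers $a$ and $b$ such that its projections on $U$ and $U^\perp$ have norms at most $a/4$ and $b/4$. If $\ell\ne0$, then $(a,b)\ne(1,1)$.

In dimension at most $k$, a ball of radius $a/4$ can be covered by $a^{3k}$ balls of radius $1/4$. This is trivial for $a=1$, and it follows from the volumetric bound $(2a+1)^k$ for $a\ge2$. A product of two balls of radius $1/4$ has diameter less than one, so it contains at most one point of $L$. Therefore at most $a^{3k}b^{3n}\le e^{3k(a-1)+3n(b-1)}$ vectors are assigned the pair $(a,b)$. Each of them satisfies
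$$\pi\ell^\top\Sigma\ell\ge7k(a-1)^2+7n(b-1)^2.$$
The sum in (6) is thus at most $\sum_{(a,b)\ne(1,1)}e^{-4(a-1)-4(b-1)}=(1-e^{-4})^{-2}-1<1/20$.

By (6) and Lemma 1 i), for every $x_0\in\mathbb R^n$,
$$\sum_{x\in\Lambda}e^{-\pi(x-x_0)^\top\Sigma^{-1}(x-x_0)}\in\left[\tfrac{19}{20},\tfrac{21}{20}\right]\cdot\frac{s^n(k/n)^{j/2}}{\det\Lambda}.\tag{7}$$
The case $j=0$ and Lemma 1 iii) give $\Pr(\|Z-t\|>6n)\le0.36\cdot\frac{21}{19}<\frac12$.

Completing the square, the left-hand side of (5) equals
$$\frac{e^{\pi\|u\|^2}}{\rho_s(\Lambda-t)}\sum_{x\in\Lambda\cap F}e^{-\pi\|x-t-su\|^2/s^2}.$$
Let $x_0$ be the projection of $t+su$ on $F$. For $x\in F$ we have $x-x_0\in U^\perp$, and so
$$\|x-t-su\|^2/s^2\ge\|x-x_0\|^2/s^2=(x-x_0)^\top\Sigma^{-1}(x-x_0).$$
Now (5) follows by applying (7) to the sum and, with $j=0$, to the denominator. $\square$

**Proposition 1.** *Suppose $M$ convex sets cover $\Lambda$, and let $k:=\lfloor\ln(4M)\rfloor+1$. Then one of the sets carries a balanced random vector $Y$ with $\|Y-t\|\le102\sqrt{nk}$.*

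*Proof.* By Lemma 3, one of the sets, say $D$, has the property that the finite set
$$A_0:=\{x\in D\cap\Lambda:\ \|x-t\|\le6n\}$$
satisfies $\Pr(Z\in A_0)\ge1/(2M)$. Let $\tau:=e^{-1}\sqrt{n/k}$. If $\tau<6$, then $6n<36e\sqrt{nk}<102\sqrt{nk}$, and we can take $Y$ to be a constant point of $A_0$. So suppose $\tau\ge6$.

Among all affine subspaces $F$ of codimension $j\le k$, choose one that maximizes $\tau^j\Pr(Z\in A_0\cap F)$. The maximum is attained because $A_0$ is finite, and it is at least $1/(2M)$. Let $Z'$ be $Z$ conditioned on $A_0\cap F$, and let $m:=\mathbb EZ'$. Jensen's inequality and (5) with $u=(m-t)/s$ give
$$\frac1{2M}\,e^{\pi\|m-t\|^2/s^2}\le\tau^j\Pr(Z\in A_0\cap F)\,e^{\pi\|m-t\|^2/s^2}\le2e^{-j}.$$
Hence $j+\pi\|m-t\|^2/s^2\le\ln(4M)<k$. In particular, $j+1\le k$ and $\|m-t\|\le4\sqrt{nk}$.

Let $\ell\in L$. If $\ell^\top x$ is constant on $F$, then its value is an integer, since $F$ contains a point of $\Lambda$. Otherwise, its level sets in $F$ have codimension $j+1\le k$. By the choice of $F$, the integer random variable $\ell^\top Z'$ then takes each value with probability at most $1/\tau$. The interval of length $\tau/4$ centered at its mean contains at most $\tau/4+1\le\tau/2$ integers. Therefore
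$$\operatorname{Var}(\ell^\top Z')\ge\tfrac12(\tau/8)^2=\tau^2/128.$$

Let $\theta:=6/\tau\le1$ and $Y:=(1-\theta)m+\theta Z'$. Because $36/128>1/4$, the vector $Y$ satisfies (3). It is carried by $D$ because $D$ is convex. Finally,
$$\|Y-t\|\le\|m-t\|+6n\theta\le(4+36e)\sqrt{nk}\le102\sqrt{nk}.\qquad\square$$

**Theorem 2.** *Let $E\subseteq\mathbb R^n$ be an ellipsoid. If $E$ has a refutation of size $N$, with or without oracle, then*
$$w(E)\le300\sqrt{n\ln(6N)}.$$

*Proof.* By Lemma 2 ii), the lattice $\Lambda$ is covered by $M:=3N^2$ negligible convex sets, some of which may be empty. Proposition 1 then implies $R<102\sqrt{nk}$, where $k\le\ln(12N^2)+1\le2\ln(6N)$. The result follows from $w(E)=2R$. $\square$

**Remark 4.** Theorem 2 also applies to any $Q$ that contains $\{(x,y(x)):x\in E\}$ for an affine map $y(\cdot)$. Substituting $y=y(x)$ in a refutation of $Q$ gives a refutation of a set containing $E$. This includes the usual epigraph formulations of (1), by a cone or a paraboloid, with an upper bound on the objective variable.

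With the oracle, plain outer approximation gives an upper bound of the same form.

**Proposition 2.** *For every instance of (1) and every $\gamma\ge3$, the ellipsoid $E(\gamma)$ has a refutation with oracle of size at most $n\,5^{1+18n/\gamma^2}+2$.*

*Proof.* Let $R=\delta/\gamma$. Divide the coordinates of $x-t$ into $b:=\min\{n,\lfloor\gamma^2/9\rfloor\}$ blocks, each of dimension at most $\lceil n/b\rceil\le1+18n/\gamma^2$. The unit sphere of each block has a $\frac12$-net with at most $5^{\lceil n/b\rceil}$ points. For each net point $a$, add $a^\top(x-t)\le R$ by rule b). In the resulting polyhedron, every block of $x-t$ has norm at most $2R$, so $\|x-t\|\le2R\sqrt b<\delta$. The polyhedron contains no point of $\Lambda$, and one oracle cut completes the refutation. $\square$

## 5 Refutations in Extended Formulations

An *extended formulation* of $E$ is any convex set $Q\subseteq\mathbb R^{n+d}$ whose projection $\operatorname{proj}_xQ$ contains $E$. The argument of Section 4 uses lattice points outside $E$, and these need not lift to $Q$. Here we start instead from a continuous distribution on $Q$ and make a few linear forms integral at a time. We will use the disjointness of the sets in Lemma 2 to show that this process ends quickly.

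### 5.1 Two Lemmas

Fix a positive integer $J$, and scale so that $\lambda_1(L)=\sqrt J$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^n$. A *slice* is a triple $(W,H,A)$ where

- $W=L\cap\operatorname{span}W$ is a sublattice of rank $j\le J$,
- $H$ is a translate of $W^\perp$, and
- $A$ is a bounded Borel subset of $H$.

Its *weight* is
$$\mu(W,H,A):=\frac1{\det W}\int_A\varphi,$$
where the integral is taken with respect to $(n-j)$-dimensional measure on $H$, and $\det\{0\}:=1$. Minkowski's theorem gives $\det W\ge(\lambda_1(L)/\sqrt j)^j\ge1$ for $j\ge1$. Hence
$$\mu(W,H,A)\le(2\pi)^{-j/2}.\tag{8}$$

A *subslice* of $(W,H,A)$ is a slice $(W',H',A\cap H')$ with $W'\supseteq W$ and $H'\subseteq H$. A slice is *spread* if its weight is positive and no subslice has more than twice that weight. For a slice of positive weight, $G_A$ denotes the random point of $A$ with density proportional to $\varphi$.

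**Lemma 4.**

*i) Every slice of positive weight has a spread subslice of at least the same weight.*

*ii) If $(W,H,A)$ is spread and $\operatorname{rank}W<J$, then $\mathbb E|\ell^\top(G_A-\mathbb EG_A)|\ge1/8$ for all $\ell\in L\setminus W$.*

*Proof.* i) By (8), the weights of the subslices have a finite supremum. Choose a subslice whose weight is at least the original weight and at least half this supremum. Its own subslices are subslices of the original slice, so it is spread.

ii) Let $W':=L\cap\operatorname{span}(W\cup\{\ell\})$, and write $W'=W\oplus\mathbb Zw$. Let $w_\perp$ be the projection of $w$ on $W^\perp$. Then $\det W'=\|w_\perp\|\det W$. Let $H_b:=\{g\in H:w^\top g=b\}$. By Fubini's theorem, $w^\top G_A$ has density
$$b\mapsto\frac{\int_{A\cap H_b}\varphi}{\|w_\perp\|\int_A\varphi}=\frac{\mu(W',H_b,A\cap H_b)}{\mu(W,H,A)}\le2.$$
Modulo $W$, the vector $\ell$ is a nonzero integer multiple of $w$, and the forms in $W$ are constant on $H$. So $\ell^\top G_A$ also has density at most $2$. Its mean absolute deviation is therefore at least $\int_0^{1/4}(1-4h)\,dh=1/8$. $\square$

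The second lemma uses the normalization of Lewis [17].

**Lemma 5.** *Let $\xi$ be a bounded random vector with a density on $\mathbb R^r$. Suppose $\mathbb E|a^\top\xi|\ge1/8$ for all $a\in\mathbb Z^r\setminus\{0\}$. Then there is a random unit vector $\omega$, a function of $\xi$, such that $\Psi:=\mathbb E[\xi\omega^\top]$ is nonsingular and every point of $\mathbb R^r$ is within distance $4r^{3/2}$ of $\Psi^{-1}\mathbb Z^r$.*

*Proof.* The map $\Phi\mapsto\mathbb E\|\Phi\xi\|$ is a norm on $r\times r$ matrices, so it has a minimizer subject to $\det\Phi=1$. Let $\zeta:=\Phi\xi$. Differentiating along $e^{h\Delta}\Phi$ at $h=0$ gives $\mathbb E[\zeta^\top\Delta\zeta/\|\zeta\|]=0$ for every traceless matrix $\Delta$. Hence $\mathbb E[\zeta\zeta^\top/\|\zeta\|]$ is a positive multiple of $I$. Rescale $\Phi$ so that it equals $I$. Then $\mathbb E\|\zeta\|=r$, and the choice $\omega:=\zeta/\|\zeta\|$ gives $\Psi=\Phi^{-1}$.

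The nonzero vectors of the lattice dual to $\Phi\mathbb Z^r$ are $v=\Phi^{-\top}a$ with $a\in\mathbb Z^r\setminus\{0\}$. By the Cauchy–Schwarz inequality,
$$\frac18\le\mathbb E|v^\top\zeta|\le\left(\mathbb E\frac{(v^\top\zeta)^2}{\|\zeta\|}\right)^{1/2}(\mathbb E\|\zeta\|)^{1/2}=\sqrt r\,\|v\|.$$
The claim now follows from Lemma 1 iv). $\square$

### 5.2 The Main Result

**Proposition 3.** *There is an absolute constant $C$ with the following property. Let $\mathbb R^{n+d}$ be partitioned into at most $M$ convex Borel sets, where $M\ge2$. Let $Q\subseteq\mathbb R^{n+d}$ be convex, let $G$ be a standard Gaussian vector in $\mathbb R^n$, and suppose*
$$\Pr(t+sG\in\operatorname{proj}_xQ)>\tfrac12\qquad\text{and}\qquad s\,\lambda_1(L)\ge C\ln^6M.$$
*Then one of the sets is not negligible.*

*Proof.* We call the sets of the partition *cells*. Let
$$T:=\lceil11\ln M\rceil,\qquad J:=\lceil2(T\ln M+1)\rceil,\qquad\varepsilon:=\frac1{2T},$$
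and scale so that $\lambda_1(L)=\sqrt J$. Since $TJ^{5/2}=O(\ln^6M)$, we can choose $C$ so that the hypothesis gives $s\ge128\,TJ^2$. For $0\le i\le T$, the numbers $s_i:=(1-\varepsilon)^is$ satisfy $s_i\ge s/2$, and so
$$\varepsilon s_i\ge32J^2.\tag{9}$$

For $i=0,\dots,T$, we construct a spread slice $(W,H,A)$ and a bounded Borel map $Y:A\to Q$ with the following properties.

1. The weight of the slice is at least $M^{-i}/2$.
2. The $x$-part of $Y(g)$ is $a+s_ig$ for a fixed vector $a$. For every $\ell\in W$, the constant value of $\ell^\top(a+s_ig)$ on $H$ is an integer.
3. The number $\nu_i$ of cells that meet $\operatorname{conv}Y(A)$ satisfies $\nu_i-1\le(29/32)^i(M-1)$.

By (8), property 1 implies $\operatorname{rank}W<J$. Thus Lemma 4 ii) applies at every stage.

*The initial stage.* The boundary of a convex set has measure zero, so $\operatorname{proj}_xQ$ contains a polytope $\Pi$ with $\Pr(t+sG\in\Pi)\ge1/2$. Triangulate $\Pi$, lift the vertices to $Q$, and interpolate affinely. Let $W:=\{0\}$, $H:=\mathbb R^n$, and $A:=\{g:t+sg\in\Pi\}$, and let $Y(g)$ be the lift of $t+sg$. The slice has weight at least $1/2$, so it is spread by (8).

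*Restricting to one cell.* Suppose stage $i<T$ has been constructed. Let $K:=\operatorname{conv}Y(A)$ and $m:=\mathbb EY(G_A)$. In finite dimension, the mean of a bounded random vector lies in the convex hull of its values, so $m\in K$. Define
$$\widehat Y(g):=(1-\varepsilon)Y(g)+\varepsilon m\in K.$$
For some cell $D$, the set $\{g\in A:\widehat Y(g)\in D\}$ carries at least a $1/M$ fraction of the weight of $A$. Applying Lemma 4 i) to this set, we obtain a spread slice $(W',H',A')$ of weight at least $M^{-i-1}/2$, with $W'\supseteq W$, $H'\subseteq H$, and $A'\subseteq A$, such that
$$K':=\operatorname{conv}\widehat Y(A')\subseteq D.$$
Let $r:=\operatorname{rank}W'-\operatorname{rank}W$. If $r=0$, then this slice and the map $\widehat Y$ form stage $i+1$, with $\nu_{i+1}=1$. So suppose $r\ge1$.

*Restoring integrality.* Extend a basis of $W$ to a basis of $W'$ by vectors $w_1,\dots,w_r$. Let $\Omega$ be the matrix with rows $w_1^\top,\dots,w_r^\top$, and let
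$$\xi:=\Omega(G_A-\mathbb EG_A).$$
Note that $\xi$ is defined from the old slice. It has a density because $\Omega$ maps $W^\perp$ onto $\mathbb R^r$. By Lemma 4 ii), it satisfies the hypothesis of Lemma 5. Let $\omega$ and $\Psi$ be given by that lemma, and define the $(n+d)\times r$ matrix
$$V:=\mathbb E\left[(Y(G_A)-m)\,\omega^\top\right].$$
If $\|u\|\le1/2$, the random variable $1+(\omega-\mathbb E\omega)^\top u$ is nonnegative and has mean one. Hence
$$m+Vu=\mathbb E\left[\left(1+(\omega-\mathbb E\omega)^\top u\right)Y(G_A)\right]\in K.$$
For such $u$, the translated map
$$Y_u(g):=\widehat Y(g)+\varepsilon Vu=(1-\varepsilon)Y(g)+\varepsilon(m+Vu)$$
takes its values in $K$.

The $x$-part of $Vu$ is $s_i\mathbb E[(G_A-\mathbb EG_A)\omega^\top]u$. It is orthogonal to $W$, and $\Omega$ maps it to $s_i\Psi u$. So the forms in $W$ keep their integer values under $Y_u$. On $A'$, the matrix $\Omega$ maps the $x$-part of $\widehat Y$ to a constant vector $b$. Therefore $Y_u$ satisfies property 2 for the new slice whenever $b+\varepsilon s_i\Psi u\in\mathbb Z^r$, that is, whenever
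$$u\in\Gamma:=(\varepsilon s_i)^{-1}\Psi^{-1}(\mathbb Z^r-b).$$
By Lemma 5, every point of $\mathbb R^r$ is within distance $\eta:=4r^{3/2}/(\varepsilon s_i)$ of $\Gamma$. For each sign vector $\chi\in\{\pm1\}^r$, choose $u_\chi\in\Gamma$ with $\|u_\chi-3\eta\chi\|\le\eta$. By (9),
$$\|u_\chi\|\le4\eta\sqrt r=\frac{16r^2}{\varepsilon s_i}\le\frac12.$$
Thus every choice of $\chi$ gives properties 1 and 2, and $K'+\varepsilon Vu_\chi\subseteq K$.

*Discarding cells.* Let $\chi$ be uniformly random. Fix a cell $D'\ne D$, and consider
$$U:=\{u\in\mathbb R^r:\ (K'+\varepsilon Vu)\cap D'\ne\emptyset\}.$$
This set is convex. It does not contain the origin, because $K'\subseteq D$ and the cells are disjoint. Hence there is a unit vector $v$ with $v^\top u\ge0$ for all $u\in U$.

We have $\mathbb E(v^\top\chi)^2=1$ and $\mathbb E(v^\top\chi)^4\le3$. The Paley–Zygmund inequality and symmetry give $\Pr(v^\top\chi\le-1/2)\ge3/32$. On this event,
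$$v^\top u_\chi\le-\tfrac32\eta+\eta<0,$$
so $K'+\varepsilon Vu_\chi$ misses $D'$.

Only cells that meet $K$ can meet $K'+\varepsilon Vu_\chi$, and $\nu_i-1$ of those differ from $D$. By averaging, for some $\chi$ at most $(29/32)(\nu_i-1)$ cells other than $D$ meet this set. The slice $(W',H',A')$ and the map $Y_{u_\chi}$ form stage $i+1$.

*The final stage.* Since $11\ln(32/29)>1$, property 3 gives $\nu_T=1$. So $Y(G_A)$ is carried by the intersection of $Q$ with a single cell. Let $X$ be its $x$-part. For $\ell\in W$, the variable $\ell^\top X$ is a constant integer. For $\ell\in L\setminus W$, Lemma 4 ii) and (9) give $\operatorname{Var}(\ell^\top X)\ge(s_T/8)^2\ge1/4$. By (3), the vector $Y(G_A)$ is balanced. $\square$

**Theorem 3.** *Let $E\subseteq\mathbb R^n$ be an ellipsoid, and let $Q\subseteq\mathbb R^{n+d}$ be any extended formulation of $E$, with $d$ continuous additional variables. If $Q$ has a refutation of size $N$ without oracle, then*
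$$w(E)\le C\sqrt n\,\ln^6N,$$
*where $C$ is an absolute constant.*

*Proof.* Because $Q\ne\emptyset$, we have $N\ge2$. Let $s:=R/(2\sqrt n)$. By Markov's inequality, $\Pr(t+sG\in E)\ge3/4$. Lemma 2 i) and Proposition 3 with $M=3N^2$ imply $s\lambda_1(L)=O(\ln^6N)$. Finally, $w(E)=4\sqrt n\,s\lambda_1(L)$. $\square$

For comparison, the factor $\sqrt n$ disappears when neither conic cuts nor additional variables are available.

**Corollary 1.** *If an ellipsoid $E\subseteq\mathbb R^n$ has a refutation of size $N$ with $d=0$ that uses only rules a) and b), then $w(E)\le C\ln^7N$.*

*Proof.* Take the partition of Lemma 2 iii), and let $M:=3N^2$. For each nonempty cell disjoint from $E$, choose an open half-space that contains $\operatorname{int}E$ and misses the cell. Let $Q'$ be the intersection of these half-spaces. Every cell lies in a split or misses $Q'$, so every cell is negligible with respect to $Q'$. For $s:=R/\sqrt{2\ln(4M)}$,
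$$\Pr(t+sG\notin Q')\le Me^{-R^2/(2s^2)}=\tfrac14.$$
Proposition 3, applied to $Q'$, gives $w(E)=O(\ln^{13/2}M)$. $\square$

## 6 Two Examples

### 6.1 A Ball Around the Center of the Cube

Let $\Lambda=\mathbb Z^n$, $t=(\frac12;\dots;\frac12)$, and $R^2=(n-1)/4$ with $n\ge2$, as in [16]. This ball has lattice width $\sqrt{n-1}$. The identity
$$R^2-\|x-t\|^2+\sum_{j=1}^nx_j(x_j-1)=-\frac14$$
refutes it with one application of rule c). So the factor $\sqrt n$ cannot be removed from Theorem 2 or Theorem 3.

### 6.2 A Ball of Lattice Width $\Omega(n)$

We use a standard averaging construction of Minkowski–Hlawka type. A ball of radius $\alpha\sqrt n$ in $\mathbb R^n$ has volume at most $(\sqrt{2\pi e}\,\alpha)^n<(4.2\alpha)^n$. Comparing with the unit cubes centered at integer points, we see that fewer than $6.3^n$ integer vectors have norm at most $\sqrt n$.

Choose a prime $p$ with $7^n\le p\le2\cdot7^n$. A nonzero integer vector $\ell$ of norm at most $\sqrt n$ is nonzero modulo $p$. It therefore satisfies $h^\top\ell\equiv0\pmod p$ for exactly a $1/p$ fraction of the vectors $h\in\{0,\dots,p-1\}^n$. By the union bound, there is an $h$ for which
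$$L:=\{\ell\in\mathbb Z^n:\ h^\top\ell\equiv0\pmod p\}$$
has $\lambda_1(L)>\sqrt n$. This lattice is the dual of $\Lambda:=\mathbb Z^n+\mathbb Z\,h/p$, which has determinant $1/p$.

A ball of radius $\sqrt n/100$ has volume less than $0.042^n<1/p$. Hence some point is at distance more than $\sqrt n/100$ from $\Lambda$. Translate this point into $[0,1]^n$ by an integer vector, and round its coordinates to multiples of $1/200$. The resulting point $t$ satisfies $\delta>\sqrt n/200$.

Taking $B$ to be a basis of $\Lambda$ in Hermite normal form, we obtain a rational instance of (1) whose encoding length is polynomial in $n$, and for which
$$w(E(\gamma))=\frac{2\delta\lambda_1(L)}\gamma>\frac n{100\gamma}.$$
Our results have the following consequence for these instances.

**Corollary 2.** *There is an absolute constant $c>0$ and, for every $n$, a rational instance of (1) of encoding length polynomial in $n$ such that the following hold for all $\gamma>1$.*

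*a) Every refutation of $E(\gamma)$ in the original variables, with or without oracle, has size at least $\frac16\exp(cn/\gamma^2)$.*

*b) Every refutation without oracle of an extended formulation of $E(\gamma)$ has size at least $\exp(c(\sqrt n/\gamma)^{1/6})$.*

*c) Every refutation of $E(\gamma)$ in the original variables that uses only branching and linear cuts has size at least $\exp(c(n/\gamma)^{1/7})$.*

*Proof.* Substitute $w(E(\gamma))>n/(100\gamma)$ in Theorem 2, Theorem 3, and Corollary 1. $\square$

By a) and Proposition 2, the smallest refutation with oracle of these instances has size $2^{\Theta(n/\gamma^2)}$ for large $n$ and $3\le\gamma\le\sqrt{n/\ln n}$. At $\gamma=64\sqrt n$, Theorem 1 refutes them with $4n+4$ conic split cuts, whereas branching and linear cuts in the original variables need size $2^{\Omega(n^{1/14})}$ by c). For $\gamma=o(\sqrt n/\ln^6n)$, part b) shows that rules a)–c) of Definition 1 give no refutation of polynomial size in any extended formulation.
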